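\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Centered Best Effort Voting: Minimax-Optimal Convergence against Byzantine Attacks for Federated Learning Over the Air}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning over the air (FLOA), the server observes only a noisy superposition of the workers' signals, so it cannot screen out Byzantine workers. The known convergence theorem for best effort voting (BEV) covers one attack, in which gradients are negated. We show that a constant signal is a stronger attack and leaves BEV with an error floor. We then propose centered BEV (C-BEV), which converges on smooth non-convex losses under every power-limited attack. With $N<U/2$ attackers among $U$ equally strong workers, its mean squared gradient norm after $T$ rounds has a leading term of order $\delta\sqrt{L\Delta(N+1)/((U-2N)T)}$. Here $\delta^2$ is the gradient variance, $L$ the smoothness constant and $\Delta$ the initial gap. Receiver noise contributes only $O(T^{-3/5})$. For equal static channels and high-dimensional models, we prove a matching lower bound for all peak-power-limited protocols that sample gradients at the broadcast model, whatever coding they use. The two bounds agree up to an absolute constant in all parameters simultaneously. Under Rayleigh fading, C-BEV also tolerates any minority of attackers with arbitrarily large, known power limits.
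\end{abstract}

\section{Introduction}
Federated learning over the air (FLOA) lets all workers transmit at once and uses the wireless channel to add their updates \cite{zhu,amiri}. The cost of a round then does not grow with the number of workers. However, the parameter server (PS) never sees an individual update, which rules out screening defenses such as \cite{blanchard}. An attacker can also do more than lie: its waveform can cancel those of normal workers.

Fan, Wang, Huo and Tian \cite{fan} proposed best effort voting (BEV), in which normal workers send standardized gradients at full power. Their main result \cite[Theorem 3]{fan} is an $O(1/\sqrt T)$ rate for non-convex stochastic gradient descent (SGD). It requires that the normal workers have the larger total mean amplitude and that the attackers send negated gradients.

Several other defenses have been developed for FLOA. Huang et al.\ \cite{huang} compute a geometric median by repeated analog transmissions. Sifaou and Li \cite{sifaou} use more than $2N$ time slots per iteration and reach a neighborhood of the optimum of a strongly convex loss. Yang et al.\ \cite{yang} combine sign voting with redundant data, assuming symmetric unimodal gradient noise. Yao et al.\ \cite{yao} identify suspicious devices and cluster the workers adaptively.

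With a separate noiseless link for each worker, robust aggregation gives the leading term $\delta\sqrt{L\Delta(N+1)/(UT)}$ when $N/U$ is bounded away from $1/2$ \cite{karimireddy,allouah,shi}. The matching lower bound of \cite{shi} concerns linear-span methods built on a black-box robust aggregator. Information-theoretic limits are known for convex problems, with attackers but no channel \cite{alistarh} and with a Gaussian channel but no attackers \cite{jha}. To our knowledge, the optimal rate of Byzantine FLOA with no individual links has not been determined. We make three contributions.
\begin{itemize}
\item We construct attacks that are strongest in the minimax sense (Theorem \ref{th:lower}). They work against arbitrary encoders with memory and feedback. In particular, a constant fraction of attackers removes the linear speedup in the number of workers.
\item We show that gradient negation is not the worst case for BEV, and compute the error floor that a constant signal causes (Theorem \ref{th:bev}).
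\item We propose centered BEV (C-BEV) and bound its rate under every admissible attack (Theorem \ref{th:upper}). The bound improves on \cite[Theorem 3]{fan} in its dependence on the number of workers, the attackers' strength and the noise. On equal static channels it matches Theorem \ref{th:lower}, with no logarithmic gap, for every $N<U/2$.
\end{itemize}

Section II describes the model and the two schemes. Section III states and compares the results, and Section IV concludes. The theorems are proved in the appendices.

\section{System Model}
Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\Pi(x)=x/\max\{1,\|x\|\}$ for the projection onto the Euclidean unit ball.

\subsection{Federated Learning Model}
A PS and $U$ workers seek a stationary point of a loss $F:\mathbb R^D\to\mathbb R$. There are $N$ Byzantine workers and $M=U-N$ normal ones. Sums over $m$ run over the normal workers.

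In round $t$ the PS broadcasts a model $w_t$, together with any side information, over an error-free downlink. Each normal worker draws one stochastic gradient $g_{m,t}$ at $w_t$, and all workers then share one uplink slot of $D$ symbols. We write $g_t=\nabla F(w_t)$. Thus $T$ rounds cost $T$ samples per worker and $T$ slots, as in \cite{fan}.

\subsection{Analog Aggregation Transmission Model}
Worker $i$ has power limit $p_i^{\max}$ and channel coefficient $h_{i,t}$. The coefficients are known and their phases are compensated. With the gain $a_{i,t}=\sqrt{p_i^{\max}}\,|h_{i,t}|$ and the normalized signal $x_{i,t}\in\mathbb R^D$, the PS receives
\begin{equation}
y_t=\sum_{i=1}^U a_{i,t}x_{i,t}+z_t,\qquad z_t\sim\mathcal N(0,z^2\mathbf I).
\end{equation}

A \emph{protocol} is any collection of possibly randomized rules by which the PS chooses its broadcasts and the normal workers choose their signals. Each party may use everything it has observed. The signals must obey the peak constraint $\|x_{m,t}\|\le1$.

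The attackers collude. They know the learning problem, the protocol, and all randomness up to and including the current round, except $z_t$. An attack is \emph{admissible} if every attacker $i$ satisfies
\begin{equation}\label{eq:power}
\E\big[\|x_{i,t}\|^2\,\big|\,\text{earlier rounds, current gains}\big]\le1 .
\end{equation}
This is the mean power constraint of \cite{fan}, read conditionally.

Let $\bar a_i=\E a_{i,t}$, $A=\sum_i\bar a_i$ and $V=\sum_{i,j}|\mathrm{Cov}(a_{i,t},a_{j,t})|$. The PS need not know who the attackers are, but it knows a bound $B$ on the sum of their $\bar a_i$. We assume $\omega:=A-2B>0$. When $B$ is exact, this is the condition $\omega_{BEV}>0$ of \cite{fan}. Define
\begin{equation}
\beta=\frac B\omega,\quad \kappa=\frac{\sum_i\bar a_i^2}{A^2},\quad \nu=\frac{Dz^2}{\omega^2},\quad \chi=\frac V{\omega^2}.
\end{equation}
When all $\bar a_i$ are equal we take $B=N\bar a_1$, so that $\beta=N/(U-2N)$ and $\kappa=1/U$. For a target accuracy $\eps>0$ and gradient variance $\delta^2$, put
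\begin{align}
K(\eps)={}&1+\beta+\nu+\chi+\sqrt\chi\,\frac\delta\eps\nonumber\\
&+\nu^{1/3}\Big(\frac\delta\eps\Big)^{4/3}+(\beta+\kappa)\frac{\delta^2}{\eps^2}.
\end{align}

\subsubsection{The Best Effort Voting Scheme}
In \cite{fan}, each worker reports the empirical mean and variance of the entries of its gradient over a side channel. Let $\bar g_t$ and $\sigma_t^2$ be the averages of these reports. Normal workers send $x_{m,t}=(g_{m,t}-\bar g_t\mathbf 1)/(\sigma_t\sqrt D)$, which controls their power only on average. The PS updates
\begin{equation}\label{eq:bev}
w_{t+1}=w_t-\alpha\Big(\sigma_ty_t+D^{-1/2}\sum_ia_{i,t}\,\bar g_t\mathbf 1\Big).
\end{equation}

\subsubsection{The Proposed Centered Best Effort Voting Scheme}
C-BEV uses no uplink side channel. Fix a small absolute constant $\eta$ and let $k=\lceil\eta^{-5}K(\eps)\rceil$. The PS keeps a model $w$ and a radius $\rho$. Initially $w=0$ and $\rho=\max\{\eps,\sqrt{2L\Delta}\}$, with $L$ and $\Delta$ as in Assumption 1 below.

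Time is divided into stages of $2k$ rounds, during which $w$ is fixed. In the first $k$ rounds, worker $m$ averages its gradients into a vector $u_m$. In the remaining rounds the PS forms an estimate $\hat q$ of $q=\Pi(\nabla F(w)/\rho)$ in one of two ways.

\emph{Weak attackers} ($\beta\le\eta^2$). Let $\tau=\rho\,(1+\delta^2/(k\eps^2))/\eta$. Worker $m$ sends $\Pi(u_m/\tau)$ in each of the $k$ rounds. The PS averages what it receives into $\bar y$ and sets $\hat q=\Pi(\tau\bar y/(A\rho))$.

\emph{Strong attackers} ($\beta>\eta^2$). Let
\[
\Lambda=12A+2(27V+Dz^2)/\omega,\qquad \gamma_0=\omega/(2\Lambda).
\]
The PS broadcasts a center $o_l$, starting from $o_1=0$. Worker $m$ sends the unit vector pointing from $o_l$ to $q_m=\Pi(u_m/\rho)$, or any unit vector if the two coincide. On receiving $y_l$, the PS computes
\begin{equation}
\hat y_l=\Pi(y_l/\Lambda),\qquad o_{l+1}=\Pi(o_l+\eta\hat y_l),
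\end{equation}
and the weight $\lambda_l=\gamma_0+\|\hat y_l\|^2$. It stops as soon as $\sum_l\lambda_l\ge\eta^{-2}$ and sets $\hat q=\sum_l\lambda_lo_l/\sum_l\lambda_l$. Since $1/\gamma_0\le108K(\eps)$, this takes at most $k$ rounds.

At the end of the stage, the PS updates
\begin{equation}\label{eq:update}
(w,\rho)\leftarrow\begin{cases}(w-\rho\hat q/L,\ 2\rho),&\|\hat q\|\ge1/2,\\ (w,\ \max\{\eps,\rho/2\}),&\|\hat q\|<1/2.\end{cases}
\end{equation}

Voting around a moving center follows geometric-median iterations \cite{huang} and centered clipping \cite{karimireddy}. The radius rule and its potential analysis follow stochastic trust-region methods \cite{blanchet}. The weights $\lambda_l$ and the stopping rule are what make the cost of a vote linear in $\beta$ under \eqref{eq:power}.

\section{The Convergence Analysis}
We first bound what any protocol can achieve, and then compare BEV and C-BEV with this limit.

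\subsection{Assumptions}
\textbf{Assumption 1:} The gradient $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$, where $L,\Delta>0$.

\textbf{Assumption 2:} Given $w_t$ and the past, the $g_{m,t}$ are independent draws from a law that depends only on $w_t$, called the oracle. It has mean $g_t$, and $\E\|g_{m,t}-g_t\|^2\le\delta^2$.

\textbf{Assumption 3:} The gain vector has the same law in every round, has finite second moments, and is independent of the past and of the current gradients. The noise $z_t$ is independent of everything generated before it.

We assume neither convexity nor the bound on $\sigma_t$ used in \cite{fan}.

\subsection{The Strongest Byzantine Attacks}
A worker that discovers a new descent direction is of no use if its signal is cancelled. The PS learns the direction only after enough workers know it, and know it accurately enough to transmit coherently. The next theorem quantifies the resulting delay.

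\begin{theorem}\label{th:lower}
Let $N<U/2$, let all power limits be equal, and let $0<\eps^2\le cL\Delta$. Put $T_*=L\Delta K(\eps)/\eps^2$ and suppose that $D\ge CU^2T_*\log(UT_*)$.

(a) Suppose that $|h_{i,t}|=1$ for all $i,t$. For every protocol there are a loss and an oracle satisfying Assumptions 1 and 2, and an attack with $\|x_{i,t}\|\le1$ always, such that
\begin{equation}
\Pr\big(\|g_t\|\ge\eps\ \text{ for all }t\le cT_*\big)\ge1/2 .
\end{equation}

(b) Under i.i.d.\ Rayleigh fading with $N\le0.499U$, the same holds if $N=0$ or $N\ge C\log(2+\delta/\eps)$. For the remaining $N\le 0.499U$, it holds with $cT_*$ replaced by $cT_*/\log(2+\delta/\eps)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{remark}
A final output can be treated as one more broadcast model, so it is covered too. The bound holds even if the PS knows who the attackers are. It relies on the peak constraint, on gradients being sampled at the broadcast model, and on the attackers' knowledge of the current round.
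\end{remark}

\subsection{The Convergence of SGD with BEV Transmission}
Suppose that $\sigma_t\le\sigma$ and that $B$ is exact. In our notation, the constants of \cite[Theorem 3]{fan} satisfy $\omega_{BEV}=\omega/\sqrt D$ and $\Omega_{BEV}\ge A^2/D$. Hence, for every learning rate, the bound given there on $\frac1T\sum_t\E\|g_t\|^2$ is at least
\begin{equation}\label{eq:old}
\sqrt{\frac{L\Delta\big((1+2\beta)^2\delta^2+\nu\sigma^2\big)}{T}} .
\end{equation}
That bound is for negated gradients, whose mean vanishes at a stationary point. An attack that keeps pushing there does more harm, as observed for digital aggregation in \cite{baruch}.

\begin{theorem}\label{th:bev}
Let $D\ge3$ and $\delta>0$. Let the mean gains of the normal workers sum to $H$ and those of the attackers to $B$, with $H>B>0$. There are a smooth convex loss, a bounded oracle of variance $\delta^2$, and an attack with truthful side reports and a constant unit signal, for which BEV with $\alpha=\alpha_0/\sqrt T$ satisfies
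\begin{equation}
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\E\|g_t\|^2=\frac{B^2\delta^2}{H^2-B^2}
\end{equation}
for every $\alpha_0>0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:bev}.
\end{proof}

\subsection{The Convergence with C-BEV Transmission}
\begin{theorem}\label{th:upper}
Let Assumptions 1--3 hold and let $\omega>0$. Define
\begin{align}
\mathcal R_T={}&\delta\sqrt{\frac{(\beta+\kappa)L\Delta}T}+(\nu\delta^4)^{1/5}\Big(\frac{L\Delta}T\Big)^{3/5}\nonumber\\
&+(\chi\delta^2)^{1/3}\Big(\frac{L\Delta}T\Big)^{2/3}+(1+\beta+\nu+\chi)\frac{L\Delta}T .\label{eq:rate}
\end{align}
Under every admissible attack, C-BEV with $\eps^2=\mathcal R_T$ satisfies
\begin{equation}
\frac1T\sum_{t=1}^T\E\|g_t\|^2\le C\,\mathcal R_T .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{remark}
Besides covering all attacks, \eqref{eq:rate} replaces the factor $(1+2\beta)^2$ in \eqref{eq:old} by $\beta+\kappa$. For equal workers, the leading term in the number of rounds therefore falls by a factor of order $U/(N+1)$ when $N$ is small, and of order $U/(U-2N)$ near the threshold. Receiver noise leaves the $T^{-1/2}$ term altogether. The leading term is also of the same order as the one obtained in \cite{karimireddy,allouah,shi} with $U$ separate noiseless links.
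\end{remark}

\begin{corollary}\label{cor:tight}
In the setting of Theorem \ref{th:lower}(a), let $\nu=Dz^2/((U-2N)^2p^{\max})$. The minimax number of rounds needed to output $\hat w$ with $\E\|\nabla F(\hat w)\|^2\le\eps^2/4$ is, up to absolute constants,
\[
\frac{L\Delta}{\eps^2}\bigg[\frac U{U-2N}+\nu+\nu^{1/3}\Big(\frac\delta\eps\Big)^{4/3}+\frac{N+1}{U-2N}\,\frac{\delta^2}{\eps^2}\bigg].
\]
\end{corollary}
\begin{proof}
Here $\chi=0$, and the expression is of order $T_*$. Theorem \ref{th:lower} gives the lower bound. If $T\ge C'T_*$ with $C'\ge1$, each term of $\mathcal R_T$ is at most $\eps^2/\sqrt{C'}$. Apply Theorem \ref{th:upper} and output a uniformly random iterate.
\end{proof}

A single powerful attacker can violate $\omega>0$. Under fading, the PS can restore this condition by favoring rounds in which the gains are balanced.

\begin{corollary}\label{cor:power}
Consider independent Rayleigh channels with arbitrary known positive power limits and variances, and let $N<U/2$. After reweighting the received signals, C-BEV achieves
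\[
\frac1T\sum_{t=1}^T\E\|g_t\|^2\le C\delta\sqrt{\frac{(N+1)L\Delta}{(U-2N)T}}+O(T^{-3/5})
\]
under every admissible attack by any $N$ workers.
\end{corollary}
\begin{proof}
Let $a_{i,t}$ have Rayleigh scale $r_i$, and let $r=\min_ir_i$. The PS multiplies $y_t$ by the bounded likelihood ratio
\[
\pi_t=\prod_{i=1}^U\frac{r_i^2}{r^2}\exp\Big(-\frac{a_{i,t}^2}{2r^2}+\frac{a_{i,t}^2}{2r_i^2}\Big).
\]
The new gains $\pi_ta_{i,t}$ all have mean $r\sqrt{\pi/2}$, so $\beta=N/(U-2N)$ and $\kappa=1/U$. Appendix \ref{app:upper} uses only two properties of the noise. It has mean zero given the past, the gains and the signals, and its mean energy given the past is at most $Dz^2$. Both hold for $\pi_tz_t$, with $z^2\E\pi_t^2$ in place of $z^2$. Theorem \ref{th:upper} therefore applies.
\end{proof}

\begin{remark}
The constant in the $O(T^{-3/5})$ term depends on the system parameters and can be exponential in $U$. The condition $N<U/2$ is necessary by the usual symmetry argument: two halves of the workers can follow the protocol for two quadratics with different minimizers.
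\end{remark}

\section{Conclusion}
BEV does not converge under all power-limited attacks, whereas C-BEV does, with the same number of samples and uplink slots. On equal static channels and in high dimension, its rate is minimax optimal in every parameter. Under i.i.d.\ Rayleigh fading with $N\le0.499U$, it is optimal up to at most a logarithmic factor. The absolute constants are large, and we report no experiments. The optimal rates with local model updates, with average-power encoders, and under fading as $N/U\to1/2$ are not determined here.

\appendices
\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
We use a randomly rotated chain, as in \cite{carmon}, and hide its next link with a coin, as in \cite{arjevani}. In those constructions a weak correlation with one link suffices to expose the next. We build a chain that requires a constant correlation, so that each link costs $\Omega(D)$ nats of information at the PS.

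Rescale $y_t$ so that $\bar a_i=1$. Then $\omega=M-N$ and $z^2=\nu\omega^2/D$. We use two standard facts. If $v$ is uniform on the unit sphere of $\mathbb R^d$ and $\|u\|\le1$, then
\begin{equation}\label{eq:cap}
\Pr(\ip uv\ge s)\le e^{-ds^2/2},\qquad s>0.
\end{equation}
Also, if $Z\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent of $X$, then $I(X;X+Z)\le\E\|X\|^2/(2\sigma^2)$.

\subsection{The Hard Loss}
Fix a smooth nondecreasing $\theta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $a_0\in(0,1/2)$, let
\[
\psi(s)=2s\,\theta(s/a_0)(1-\theta(s)),\qquad \varphi(s)=\int_0^s\psi .
\]
Both functions take values in $[0,4]$ and vanish for $s\le a_0$. Moreover $\psi(s)=2s$ on $[2a_0,1]$, and $\sup|\psi'|$ is bounded independently of $a_0$.

Let $v_1,\dots,v_n$ be orthonormal and write $s_i=\ip w{v_i}$. Let $P_j$ project onto the orthogonal complement of $v_1,\dots,v_{j-1}$. For $1\le j\le n$ define
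\begin{align}
\varrho_j(w)&=\Big\|w-\sum_{i\le j}\psi(s_i)v_i\Big\|^2\nonumber\\
&=\|P_{j+1}w\|^2+\sum_{i\le j}(s_i-\psi(s_i))^2 .\label{eq:varrho}
\end{align}
On the open set $\{\varrho_j<1\}$, every $s_i$ with $i\le j$ exceeds $-1$ and differs from $1$. Hence $J=\min\{i\le j:s_i<1\}$ is locally constant there. Put $\Gamma_j=(1-\theta(4\varrho_j))s_J$ where $\varrho_j<1$ and $J$ exists, and $\Gamma_j=0$ elsewhere.

The function $\Gamma_j$ vanishes for $\varrho_j\ge1/2$, so it is smooth. Since $\|\nabla\varrho_j\|\le2(1+\sup|\psi'|)\sqrt{\varrho_j}$, we have $\|\nabla\Gamma_j\|\le C_1$ with $C_1\ge1$ independent of $a_0$. Fix $a_0=1/(12C_1)$. With $R=\lceil C\sqrt n\rceil$ and $\zeta(w)=1-\theta(\|w\|/R)$, define
\begin{equation}
F_j(w)=\tfrac12\|w\|^2-\zeta(w)\sum_{i\le j}\varphi(s_i)-3a_0\Gamma_j(w).
\end{equation}
Call $w$ \emph{$j$-aligned} if $s_j>\|P_jw\|/\sqrt2$.

\begin{lemma}\label{lem:chain}
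(i) The gradient $\nabla F_j$ is $L_0$-Lipschitz for an absolute constant $L_0$, and $F_j(0)-\inf F_j\le5n$. The chain rule gives $\nabla F_j=b_0w+\sum_{i\le j}b_iv_i$ with all $|b_i|\le C$.

(ii) If $\|w\|\ge R$ or $s_n<1$, then $\|\nabla F_n(w)\|\ge a_0$.

(iii) Let $0\le j<n$. Suppose that $\|w\|>2R$, or that $s_i<a_0$ for all $i>j$. Then $F_n=F_{j+1}$ near $w$. If also $j\ge1$ and $w$ is not $j$-aligned, then $F_n=F_j$ near $w$.
\end{lemma}
\begin{proof}
(i) The sum $\sum_i\varphi(s_i)$, its gradient and its Hessian have norms at most $4n$, $4\sqrt n$ and $C$. The first two derivatives of $\zeta$ have norms at most $C/R$ and $C/R^2$, and $\nabla\zeta$ is $w$ times a scalar of size at most $C/R^2$. Also $\varrho_j=\|w\|^2+\sum_i(\psi(s_i)^2-2s_i\psi(s_i))$, where each summand is a fixed smooth compactly supported function of $s_i$. These facts bound the Hessian and the coefficients. Finally, $F_j(0)=0$ and $F_j\ge-4n-1$.

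(ii) If $\|w\|\ge R$, then $\varrho_n\ge(R-4\sqrt n)^2\ge1$, so $\|\nabla F_n\|\ge R-4\sqrt n-Cn/R\ge1$. If $\|w\|<R$, then
\[
\nabla F_n=w-\sum_i\psi(s_i)v_i-3a_0\nabla\Gamma_n .
\]
For $\varrho_n\ge1/4$ its norm is at least $1/2-1/4$. For $\varrho_n<1/4$, the index $J$ exists and
\[
\ip{\nabla F_n}{v_J}=s_J-\psi(s_J)-3a_0\le-a_0,
\]
because $s-\psi(s)\le2a_0$ for all $s\le1$.

(iii) For $\|w\|>2R$, all the functions equal $\|w\|^2/2$ nearby. Otherwise $\varphi(s_i)$ and $\psi(s_i)$ vanish near $w$ for $i>j$, so it remains to compare $J$ when $\varrho_n(w)<1$. Since $s_{j+1}<1$, we have $J\le j+1$. If $w$ is not $j$-aligned, then $s_j\le\|P_{j+1}w\|\le\sqrt{\varrho_j}=\sqrt{\varrho_n}<1$, and so $J\le j$.
\end{proof}

\subsection{Two Oracles}
Draw $v_j'\sim\mathcal N(0,P_j/(D-j+1))$ successively and set $v_j=v_j'/\|v_j'\|$. Fix $p\in(0,1]$. We give $F_j$ two oracles.

\emph{Coin oracle.} Let $i_*$ be the largest $i\le j$ with $s_i>a_0$, or $0$ if there is none. Put
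\[
G=w-\sum_{i<i_*}\nabla\big(\zeta\varphi(s_i)\big).
\]
The oracle tosses a Bernoulli$(p)$ coin $\xi$ and returns $G+(\xi/p)(\nabla F_j-G)$. The difference $\nabla F_j-G$ involves only the term $i_*$ and $\nabla\Gamma_j$, so its norm is at most $C$. The oracle is unbiased, with variance at most $C(1-p)/p$. The vector $G$ depends on $v_j$ only through the bit $\mathbf 1\{s_j>a_0\}$.

\emph{Gaussian oracle.} Round $b_0$ and each $b_i/\max\{\|v_i'\|,1/2\}$ independently and without bias to a neighboring multiple of $1/R$. Call the results $\tilde b_i$; they are bounded by an absolute constant $b_*$. The oracle returns
\[
\tilde b_0w+\sum_{i\le j}\tilde b_iv_i'+\mathcal N\big(0,\mathbf I/(pD)\big).
\]
The rounding is exact for $\|w\|>2R$. If all $\|v_i'\|\in[1/2,2]$, the oracle is therefore unbiased, with variance at most $2+1/p$. We use it only when $p<1$.

The proof of Lemma \ref{lem:chain}(iii) shows that, in each of its cases, the oracles of the two functions also agree at $w$.

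The actual loss is $(L\ell^2/L_0)F_n(w/\ell)$ with $\ell=L_0\eps/(a_0L)$, which multiplies gradients by $\eps/a_0$. Assumptions 1 and 2 hold for
\[
n=\lfloor cL\Delta/\eps^2\rfloor\ge2,\qquad p=\min\{1,C\eps^2/\delta^2\}.
\]
We work with $F_n$ from now on. In case (a) we have $\chi=0$, and in case (b) we have $\beta\le600$ and $\chi\le C/U$. Using $(\nu/p^2)^{1/3}\le\nu+1/p$ when $\beta>600$, we get
\begin{equation}\label{eq:terms}
K(\eps)\le C\begin{cases}1+\nu+(\nu/p^2)^{1/3}+\frac{N+1}{Mp},&\beta\le600,\\ \nu+\beta/p,&\beta>600.\end{cases}
\end{equation}
In this appendix, $k$ is the integer part of a small constant times the largest term on the right. It suffices to keep $\|\nabla F_n(w_t)\|\ge a_0$ for $T=\lfloor(n-1)(k+1)/2\rfloor$ rounds with probability $1/2$.

\subsection{Reduction to One Phase}
We may assume that the protocol runs forever. Set $j_0=0$ and $j_1=1$. For $t\ge2$, set $j_t=j_{t-1}+1$ if $j_{t-1}<n$ and $w_t$ is $j_{t-1}$-aligned, and $j_t=j_{t-1}$ otherwise. \emph{Phase} $j$ consists of the rounds with $j_t=j$. A phase $j<n$ is \emph{short} if it starts and lasts at most $k$ rounds.

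The attackers can compute $j_t$. They apply one of the attacks below in the first $k$ rounds of each phase, and are silent otherwise. They are also silent if the attack would exceed their peak power.

In the \emph{ideal process}, round $t$ uses the oracle of $F_{j_t}$, and the attack is applied even if it exceeds the power limit. Given the history of this process up to the choice of $w_t$, each $v_i$ with $i>j_{t-1}$ is uniform on a sphere of dimension at least $D/2$. Consider three bad events:
\begin{enumerate}
\item $\|w_t\|\le2R$ and $\ip{w_t}{v_i}\ge a_0$ for some $t\le T$ and $i>j_{t-1}$;
\item $\|v_i'\|\notin[1/2,2]$ for some $i$;
\item the attack exceeds the power limit.
\end{enumerate}
By \eqref{eq:cap} and Gaussian concentration, the first two have total probability at most $nTe^{-cD/n}+2ne^{-cD}\le1/8$. For each attack we will show that the third has probability at most $1/8$, and that
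\begin{equation}\label{eq:short}
\Pr(\text{phase $j$ is short})\le1/8\quad\text{for every }j<n.
\end{equation}

These claims prove the theorem. By Markov's inequality, with probability at least $3/4$ fewer than half of the phases $j<n$ are short, which forces $j_T<n$. Outside the bad events, Lemma \ref{lem:chain}(iii) couples the real and ideal processes for $T$ rounds. Lemma \ref{lem:chain}(ii) then gives $\|\nabla F_n(w_t)\|\ge a_0$ for all $t\le T$. All this holds with probability at least $1/2$. Averaging yields one fixed, valid choice of $v_1',\dots,v_n'$.

Claim \eqref{eq:short} is trivial for $k=0$, so let $k\ge1$. Condition on $v_1',\dots,v_{j-1}'$ and on the history up to the first broadcast of phase $j$. Run $k$ rounds with the index frozen at $j$. This experiment agrees with the ideal process until the phase ends.

A \emph{record} is a random variable $W$ that determines the $k$ received vectors, and hence the next $k$ models. The protocol's random bits are appended to every record as they are drawn. They are independent of all earlier variables and contribute no information.

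\begin{lemma}\label{lem:fano}
If a record satisfies $I(v_j;W)\le D/200$, the phase is short with probability at most $1/20$.
\end{lemma}
\begin{proof}
If $v_j$ and $W$ were independent, one of the $k$ models would be $j$-aligned with probability at most $ke^{-D/8}$, by \eqref{eq:cap}. Data processing for relative entropy bounds the true probability by $(D/200+\log2)/(D/8-\log k)\le1/20$.
\end{proof}

\subsection{The Erasing Attack}
This attack uses the coin oracle and handles every term of \eqref{eq:terms} except $\beta/p$. Call a normal worker \emph{informed} once one of its coins in the current phase has been $1$. Let $B_t$ be the attackers' total gain. Each attacker sends
\[
-\Pi\Big(B_t^{-1}\sum_{m\text{ informed}}a_{m,t}x_{m,t}\Big),
\]
which always respects the power limit. For $N=0$ there is nothing to send, and $B_t=0$.

Condition on the coins and gains of the $k$ rounds, which are independent of $v_j$. Let $\mathcal Q$ be the set of workers informed by the end, and $Q=|\mathcal Q|$. What remains of the informed workers' signals in round $t$ has norm at most
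\[
r_t=\Big(\sum_{m\in\mathcal Q}a_{m,t}-B_t\Big)_+ .
\]
Let $W$ list, round by round, the bit $\mathbf 1\{\ip{w_t}{v_j}>a_0\}$ and then $y_t$. The uninformed workers' signals are functions of the record so far. The chain rule gives
\[
I(v_j;W)\le k\log2+\frac{D}{2\nu\omega^2}\sum_tr_t^2,
\]
where the last term is $0$ if all $r_t$ vanish. Lemma \ref{lem:fano} thus applies whenever
\begin{equation}\label{eq:resid}
\sum_tr_t^2\le\nu\omega^2/200 .
\end{equation}

By Markov's inequality and $\E a_{m,t}^2\le2$, each of the bounds $Q\le40Mkp$ and $\sum_tr_t^2\le80kQ^2$ fails with probability at most $1/40$. Assume both.
\begin{itemize}
\item Let $k\le c\nu$. For static channels $r_t\le\omega$, and \eqref{eq:resid} follows. In case (b) it follows from $Q\le M\le601\omega$.
\item Let $k\le c(\nu/p^2)^{1/3}$ and $\beta\le600$. Then $\sum_tr_t^2\le Ck^3p^2\omega^2$, and \eqref{eq:resid} follows.
\item Let $k\le c(N+1)/(Mp)$. Then $Q<(N+1)/2$, so $Q\le N/2$. For static channels, or for $N=0$, all $r_t$ vanish. Rayleigh gains are sub-Gaussian, so under fading some $r_t$ is positive with probability at most $ke^{-cN}$. Since $k\le1+\delta^2/\eps^2$, this is at most $1/40$ for $N\ge C\log(2+\delta/\eps)$. For the other $N$, use $k=\lfloor c/(Mp)\rfloor$ instead. This gives $Q=0$ and loses the logarithmic factor stated in (b).
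\end{itemize}
In each case the phase is short with probability at most $1/20+3/40=1/8$.

\subsection{The Masking Attack}
Only the term $\beta/p$ remains, with static channels and $\beta>600$. Write
\[
\gamma=\frac1{1+\beta},\qquad S_t=\frac1M\sum_mx_{m,t}.
\]
Then $\|S_t\|\le1$ and $\gamma\ge1/M$. Since $N=(1-\gamma)M$, the attackers can replace $S_t$ by any $\hat S_t$ within distance $1-\gamma$, so that $y_t=M\hat S_t+z_t$.

Suppose that $p=1$. Use exact gradients and $k\le\beta/800$. As in the scale-and-babble attack of \cite{zhang}, set $\hat S_t=2\gamma S_t+\xi_t$ with $\xi_t\sim\mathcal N(0,\gamma\mathbf I/D)$. Except with probability $3e^{-c\gamma D}$, we have $\|\xi_t\|^2\le3\gamma/2$ and $|\ip{S_t}{\xi_t}|\le\gamma/5$. In that case
\[
\|\hat S_t-S_t\|^2\le(1-2\gamma)^2+1.9\gamma\le(1-\gamma)^2 .
\]
The power limit is therefore exceeded with total probability at most $3nke^{-cD/M}\le1/8$. The record $W=(\hat S_t,z_t)_t$ satisfies $I(v_j;W)\le2\gamma Dk\le D/200$, so Lemma \ref{lem:fano} applies.

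\subsection{The Resampling Attack}
Suppose that $p<1$. Use the Gaussian oracle and $k\le\beta/(1200b_*^2p)$. The attackers reveal $S_t$ to the record gradually, and stop once a guess based on the record is close enough to replace it. The Gaussian probes below are a discrete form of stochastic localization \cite{eldan}. The use of a Brascamp--Lieb inequality to limit agreement between workers follows converses for common randomness \cite{liu}.

In round $t$, append to the record all the normal workers' rounded coefficients, and whether $\|S_t\|\le1-\gamma$. If so, set $\hat S_t=0$. Otherwise run at most $D^2$ \emph{trials}, each as follows.
\begin{enumerate}
\item Draw a probe $Y\sim\mathcal N(S_t,\mathbf I)$.
\item Independently, draw $S'$ from the conditional law of $S_t$ given the record before this trial, computed in the frozen experiment.
\item Declare success if $\|S_t-S'\|\le1/2$. Append $Y$, $S'$ and the outcome to the record.
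\end{enumerate}
At the first success, stop and set $\hat S_t=S'$. If all trials fail, set $\hat S_t=0$; only then is the power limit exceeded. Finally, append $z_t$.

We first represent each worker's private data as a Gaussian vector drawn in advance. Let $Z_m$ consist of the $k$ pairs
\[
X_{m,t}=v_j'+\mathcal N\big(0,P_j/(b_*^2pD)\big),\qquad \xi_{m,t}\sim\mathcal N(0,\mathbf I),
\]
with all noises independent. In the oracle's answer to worker $m$ in round $t$, replace $\tilde b_jv_j'$ plus the Gaussian noise by
\[
\tilde b_jX_{m,t}+\Big(\frac{\mathbf I-(\tilde b_j/b_*)^2P_j}{pD}\Big)^{1/2}\xi_{m,t}.
\]
This does not change the law of the experiment. Now $x_{m,t}$ is a function of $Z_m$ and the record so far.

Let $\Theta=(v_j',Z_1,\dots,Z_M)$ and $\mathcal I=I(\Theta;W)$. Let $\mathcal T$ be the expected total number of trials. We prove three inequalities.

\emph{Failed trials cost information.} Condition on the record before a trial. Then $S_t$ and $S'$ are i.i.d. Relative entropy dominates the squared Hellinger distance $\int(\sqrt f-\sqrt{f'})^2$. Between $\mathcal N(S_t,\mathbf I)$ and $\mathcal N(S',\mathbf I)$, that squared distance is $2(1-e^{-\|S_t-S'\|^2/8})$. The triangle inequality through the law of $Y$ therefore gives
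\[
I(\Theta;Y)\ge\tfrac12\E\big[1-e^{-\|S_t-S'\|^2/8}\big]\ge\tfrac1{70}\Pr(\text{failure}).
\]
There are at most $k$ successes, so the chain rule yields
\begin{equation}\label{eq:i1}
\mathcal T\le k+70\,\mathcal I .
\end{equation}

\emph{A typical worker can predict the probes.} Define a reference law for $W$ that depends only on $Z_m$. It draws the rounded coefficients uniformly from their grid. In each round it chooses uniformly among the $D^2+2$ possible patterns of outcomes. It draws probes from $\mathcal N(x_{m,t},\mathbf I)$, and draws $S'$, $z_t$ and the protocol's bits by their true rules.

The quantity $I(\Theta;W|Z_m)$ is at most the mean relative entropy from the law of $W$ given $\Theta$ to this reference. Hence
\[
I(\Theta;W|Z_m)\le E_0+\tfrac12\E\sum_{\text{trials}}\|S_t-x_{m,t}\|^2,
\]
where $E_0=k[M(n+1)\log(CR)+\log(D^2+2)]$. Centering the reference probes at $0$ instead shows that $\mathcal I<\infty$. In any round with a trial,
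\[
\sum_m\|S_t-x_{m,t}\|^2\le M(1-\|S_t\|^2)\le2\gamma M .
\]
It follows that
\begin{equation}\label{eq:i2}
\sum_mI(\Theta;W|Z_m)\le ME_0+\gamma M\mathcal T .
\end{equation}

\emph{Noisy workers share limited information.} We use \cite[Theorem 1(i)]{cdp}, in the following form. Let $Z=(Z_1,\dots,Z_M)$ be centered Gaussian, with covariance at most $\lambda$ times its block-diagonal part. Then, for nonnegative measurable $f_m$,
\[
\E\prod_mf_m(Z_m)\le\prod_m\big(\E f_m(Z_m)^\lambda\big)^{1/\lambda}.
\]
For a fixed value of $W$, let $f_m^\lambda$ be the density of the posterior of $Z_m$ with respect to its prior. The right side is then $1$. The variational formula for relative entropy, averaged over $W$, gives $\sum_mI(Z_m;W)\le\lambda I(Z;W)$.

In our case, split $Z_m$ into the mean of the $X_{m,t}$, the deviations from that mean, and the $\xi_{m,t}$. Only the means are correlated across workers. In each coordinate of the range of $P_j$, their correlation is $s/(1+s)$, where
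\[
s=\frac{kb_*^2pD}{D-j+1}\le\frac\beta{600}.
\]
We may thus take $\lambda=1+(M-1)s/(1+s)$. Since $M\ge2$ and $1+s\le1/(300\gamma)$, we have $M-\lambda=(M-1)/(1+s)\ge150\gamma M$. Therefore
\begin{equation}\label{eq:i3}
\sum_mI(Z_m;W)\le(1-150\gamma)M\mathcal I .
\end{equation}

The left sides of \eqref{eq:i2} and \eqref{eq:i3} add up to $M\mathcal I$. With \eqref{eq:i1}, this gives $80\gamma\mathcal I\le E_0+k$. By the assumption on $D$,
\[
I(v_j;W)\le\mathcal I\le CM^2kn\log D\le D/200 .
\]
Lemma \ref{lem:fano} now gives \eqref{eq:short}. The expected number of failed trials in a phase is at most $70\mathcal I\le D$. By Markov's inequality, the power limit is exceeded in some phase with probability at most $n/D\le1/8$. This completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{th:bev}}\label{app:bev}
Choose orthonormal vectors $e,e'$ orthogonal to $\mathbf 1$. Let $u_*=B\delta/\sqrt{H^2-B^2}$, $f(s)=2u_*\sqrt{1+s^2}$ and $F(w)=f(\ip we)$. The oracle returns $\nabla F(w)\pm\delta e'$ with a uniform sign. With $s_t=\ip{w_t}e$, truthful reports give $\bar g_t=0$ and $\sigma_t^2=(f'(s_t)^2+\delta^2)/D$, which is bounded.

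Let every attacker send $-e$. By \eqref{eq:bev},
\[
s_{t+1}=s_t-\alpha D^{-1/2}\big(\Phi'(s_t)+\xi_t\big),
\]
where $\Phi'=Hf'-B\sqrt{f'^2+\delta^2}$ and the $\xi_t$ are martingale differences of bounded variance.

The function $\Phi'$ is bounded and Lipschitz. It is positive near $+\infty$ and negative near $-\infty$, so $\Phi$ is bounded below. Summing the smoothness inequality for $\Phi$ gives $\frac1T\sum_t\E\Phi'(s_t)^2=O(T^{-1/2})$.

The map $u\mapsto Hu-B\sqrt{u^2+\delta^2}$ has slope at least $H-B$ and vanishes at $u_*$. Hence $\frac1T\sum_t\E(f'(s_t)-u_*)^2\to0$. Since $\|g_t\|=|f'(s_t)|$, the claim follows. \hfill$\square$

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}
Condition on the past at the start of a stage. Write $g=\nabla F(w)$, $s=\delta/\sqrt k$ and $r=s/\eps$. The $u_m$ are independent, with mean $g$ and variance at most $s^2$, and $\rho\ge\eps$. We show in both modes that
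\begin{equation}\label{eq:est}
\E\|\hat q-q\|\le C\eta ,
\end{equation}
with $C$ independent of $\eta$. We then analyze the update \eqref{eq:update}.

\subsection{Weak Attackers}
Write $x^\tau=\tau\Pi(x/\tau)$, $\hat g=\tau\bar y/A$ and $b=\max\{\rho,\|g^\tau\|\}$. Since $\tau\ge\rho$, we have $q=\Pi(g^\tau/\rho)$. The elementary inequality $\|\Pi(x)-\Pi(x')\|\le2\|x-x'\|/\max\{1,\|x'\|\}$ gives
\[
\|\hat q-q\|\le2\|\hat g-g^\tau\|/b .
\]
We split $\hat g-g^\tau$ into four parts.

The first is $\sum_m(\bar a_m/A)(u_m^\tau-g^\tau)$. Clipping is nonexpansive, so its standard deviation is at most $\sqrt\kappa\,s$. If $\|g\|\le\tau/2$, each $u_m^\tau-g^\tau$ has a mean of norm at most
\[
\E\big(\|u_m-g\|-\tau/2\big)_+\le s^2/\tau\le\eta b .
\]
Otherwise $b\ge\tau/2$, and that norm is at most $s\le\eta\tau\le2\eta b$. Here we used $\tau=\rho(1+r^2)/\eta$.

The second comes from the deviation of the averaged normal gains from their means. The $u_m^\tau$ are fixed before transmission, so its root mean square is at most $\sqrt{V/k}\,(b+s)/A\le\sqrt{\chi/k}\,(b+s)$.

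The third consists of the attackers' signals and their missing share of $g^\tau$. By \eqref{eq:power}, its mean norm is at most $2B\tau/A\le2\beta\tau$.

The fourth is the noise, whose root mean square is at most $\tau\sqrt{\nu/k}$. Altogether,
\begin{align*}
\tfrac12\E\|\hat q-q\|\le{}&\sqrt\kappa\,r+2\eta+\sqrt{\chi/k}\,(1+r)\\
&+\big(2\beta+\sqrt{\nu/k}\big)(1+r^2)/\eta .
\end{align*}
By the choice of $k$, each of $\kappa r^2$, $\beta r^2$, $\chi/k$, $r\sqrt{\chi/k}$, $\nu/k$ and $\nu r^4/k$ is at most $\eta^4$. Together with $\beta\le\eta^2$, this proves \eqref{eq:est}.

\subsection{Strong Attackers}
Since $\E\|q_m-q\|^2\le r^2$, the event
\begin{equation}\label{eq:spread}
\sum_m\bar a_m\|q_m-q\|^2\le\omega\eta^2/4
\end{equation}
fails with probability at most $4(1+2\beta)r^2/\eta^2\le12\beta r^2/\eta^4\le12\eta$. Its failure contributes at most $24\eta$ to \eqref{eq:est}. The event is determined before the vote starts, and we now assume it.

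\begin{lemma}\label{lem:vote}
Suppose that $d=\|q-o_l\|\ge\eta$, and let $u=(q-o_l)/d$. Conditionally on the earlier rounds, $2\E\ip u{\hat y_l}\ge\E\lambda_l$.
\end{lemma}
\begin{proof}
Drop the round index. Let $\tilde H$ and $\tilde B$ be the total gains of the normal workers and of the attackers. Let $B'=\E\tilde B$ and $\omega'=\E(\tilde H-\tilde B)\ge\omega$. Let $e$ be the attackers' received sum. By \eqref{eq:power} and Minkowski's inequality, $\E[\|e\|^2\mid\text{gains}]\le\tilde B^2$. Hence
\[
\tilde\varsigma:=\tilde B+\E[\ip eu\mid\text{gains}]\in[0,2\tilde B].
\]
Put $\varsigma=\E\tilde\varsigma$. The $x_m$ are unit vectors with $\|x_m-u\|\le2\|q_m-q\|/d$. So \eqref{eq:spread} gives
\[
\ell:=\sum_m\bar a_m(1-\ip{x_m}u)=\tfrac12\sum_m\bar a_m\|x_m-u\|^2\le\frac\omega2 .
\]
Consequently,
\begin{equation}\label{eq:drift}
\mu:=\E\ip yu=\omega'-\ell+\varsigma\ge\omega'/2+\varsigma .
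\end{equation}

Now decompose the noiseless part of $y$ as
\[
\sum_ma_m(x_m-u)+(\tilde H-\tilde B)u+(e+\tilde Bu).
\]
The first term has second moment at most $2A\ell+4V\le A\omega'+4V$. The second has second moment at most $A\omega'+V$. The third has second moment at most $2\E[\tilde B\tilde\varsigma]$. Since
\[
\tilde B\tilde\varsigma\le2B'\tilde\varsigma+2\tilde B(\tilde B-2B')_+\le2B'\tilde\varsigma+2(\tilde B-B')^2,
\]
this is at most $2A\varsigma+4V$. Using \eqref{eq:drift},
\[
\E\|y\|^2\le3(2A\omega'+2A\varsigma+9V)+Dz^2\le\Lambda\mu .
\]
Projection cannot increase the distance to $u$, so
\[
\E\|\hat y-u\|^2\le\E\|y/\Lambda-u\|^2\le1-\mu/\Lambda\le1-\gamma_0 .
\]
Expanding the left side proves the lemma.
\end{proof}

Let $d_l=\|o_l-q\|$ and $\Phi(o)=(\|o-q\|-\eta)_+^2$. This is the squared distance to a ball, so its gradient is $2$-Lipschitz. Applying $\Pi$ does not increase $\Phi$, because $\|q\|\le1$. For $d_l<\eta$ the gradient vanishes at $o_l$, and for $d_l\ge\eta$ Lemma \ref{lem:vote} applies. In both cases, conditionally on the earlier rounds,
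\[
\E\Phi(o_{l+1})\le\Phi(o_l)-\eta(d_l-\eta)_+\E\lambda_l+\eta^2\E\lambda_l .
\]
Sum this up to the stopping time, which is bounded. Since $\Phi(o_1)\le1$ and $\eta^{-2}\le\sum_l\lambda_l\le\eta^{-2}+2$, we get
\[
\eta\,\E\sum_l\lambda_l(d_l-\eta)_+\le4 .
\]
By convexity of the norm, $\E\|\hat q-q\|\le\eta+\eta^2\cdot4/\eta=5\eta$ on the event \eqref{eq:spread}. This proves \eqref{eq:est}.

\subsection{The Model Update}
Call a stage \emph{good} if $\|\hat q-q\|\le1/8$. By \eqref{eq:est}, we can fix $\eta$ so that each stage is good with conditional probability at least $1-1/5000$. Let $G=\|g\|$ and define
\[
P=\rho^2+G^3/\rho,\qquad \Psi=352L(F(w)-\inf F)+P .
\]
Then $G^2\le P$ and $\rho G\le P$. A subscript $+$ denotes a value after the update.

If the model moves, then $G_+\le G+\rho$. By convexity, $(G+\rho)^3\le1.44G^3+36\rho^3$, and so
\begin{equation}\label{eq:move}
P_+\le22\rho^2+0.72\,G^3/\rho .
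\end{equation}
If the model stays, then
\begin{equation}\label{eq:stay}
P_+\le\eps^2+\rho^2/4+2G^3/\rho .
\end{equation}

In a good stage with a move, $\|\hat q\|\ge1/2$ implies $\ip q{\hat q}\ge\frac34\|\hat q\|^2$. Since $g=\max\{G,\rho\}q$, smoothness gives
\[
L(F_+-F)\le-\tfrac34\rho^2\|\hat q\|^2+\tfrac12\rho^2\|\hat q\|^2\le-\rho^2/16 .
\]
With \eqref{eq:move}, this yields $\Psi_+-\Psi\le-P/4$.

In a good stage without a move, $\|q\|<5/8$, so $G<5\rho/8$. Then \eqref{eq:stay} yields $\Psi_+-\Psi\le-P/4+\eps^2$.

In any stage, $L(F_+-F)\le\rho G+\rho^2/2\le3P/2$ and $P_+\le22P$. Hence $\Psi_+-\Psi\le549P$. Combining the three cases,
\[
\E[\Psi_+-\Psi\mid\text{past}]\le-P/8+\eps^2\le-G^2/8+\eps^2 .
\]

Initially $G^2\le2L\Delta\le\rho^2$, so $\Psi\le356L\Delta+2\eps^2$. Also $\Psi\ge0$ always. Summing over the $n=\lceil T/(2k)\rceil$ stages that meet the first $T$ rounds gives
\begin{equation}\label{eq:sum}
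\frac1T\sum_{t=1}^T\E\|g_t\|^2\le\frac{16k}T\big(356L\Delta+(n+2)\eps^2\big).
\end{equation}

Finally, $\eps^2=\mathcal R_T$ dominates each of the four terms in \eqref{eq:rate}. Rearranging these four inequalities gives $K(\eps)\le4T\eps^2/(L\Delta)$, and hence $k\le CT\eps^2/(L\Delta)$. If $2k\le T$, then $kn\le T$, and \eqref{eq:sum} is at most $C\eps^2$. If $2k>T$, then $L\Delta\le C\eps^2$ and the model never moves, so $\|g_t\|^2\le2L\Delta\le C\eps^2$. \hfill$\square$

\end{document}
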